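\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ol}{\overline}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\allowdisplaybreaks

\title[The g-formula for sustained separable effects]{A short proof of the g-formula for sustained separable effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Separable effects describe what a modified treatment would do to an event that is subject to competing events. Gonz\'alez-P\'erez, Wanis, Sarvet and Stensrud identified these effects by a g-formula for treatments that are sustained over time. Their proof passes through eight identities between conditional distributions. We give a self-contained proof that consists of one linear equation, supplied by the dismissible component conditions, and its multiplication by one number, the probability of staying on protocol. The argument has no case distinctions and uses no positivity assumption, so it applies whenever the formula is defined. Two small examples show how the original statement has to be read at baseline and at histories of probability zero.
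\end{abstract}

\maketitle

\textit{Keywords:} separable effects, sustained treatments, g-formula, competing events.

\section{Introduction}\label{sec:intro}

A drug that prevents deaths can raise the incidence of another event simply by keeping patients at risk. In the Systolic Blood Pressure Intervention Trial (SPRINT) \cite{sprint}, acute kidney injury was more frequent under intensive therapy than under standard therapy. One may ask what its risk would be under a modified therapy that lacks the component acting on the kidneys. Since the drugs are taken daily, the question is most natural for patients who keep taking the modified therapy.

Questions about modified treatments were formalized by Robins and Richardson \cite{rr}. They were carried over to survival outcomes in \cite{didelez} and, under the name of separable effects, to competing events in \cite{jasa,general}. Gonz\'alez-P\'erez, Wanis, Sarvet and Stensrud \cite{source} added sustained adherence. Their main result \cite[Thm.~1]{source} expresses the risk under a sustained modified treatment as a g-formula \cite{robins86} in the data of a two-arm study.

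The proof in \cite[App.~A.2]{source} is adapted from \cite[App.~B]{general}, and it is the only earlier proof of this theorem that we know. It factorizes the counterfactual law and then identifies the factors through two lemmas, each containing four identities. For point treatments, related formulas can also be obtained from an expanded causal graph \cite[Sec.~3.1]{rrs}, but that argument takes the g-formula for the graph as its input.

Here we work with joint probabilities. The dismissible component conditions say that extending a history by one step multiplies its probability by a number $\kappa$, which is the same under the modified treatment and under one of the original treatments. Staying on protocol multiplies the probabilities of the shorter and the longer history by a common factor. Hence $\kappa$ can be read from the data.

The ingredients have precedents. The common factor is the familiar product of propensity scores, and we compute it as in \cite[Sec.~3.2]{nabi}, where one divides by it to obtain the ordinary g-formula. Reading an independence as the existence of a kernel shared by several regimes follows \cite[Sec.~5.2]{dd}. Giving each variable its own treatment value is the idea of the edge g-formula \cite{edge}. The distinction between the correctness of a g-formula and its being determined by the data is made in \cite{gill}. Our contribution is the arrangement of these ideas into a shorter proof, which invokes no result from any of these papers.

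Sections \ref{sec:data} and \ref{sec:estimand} describe the data and the estimand. Section \ref{sec:id} states the assumptions and the theorem, and explains where the statement printed in \cite{source} needs care. Section \ref{sec:compare} compares the two proofs, and Section \ref{sec:disc} concludes. The complete proof is Appendix \ref{app:main}.

\section{Data structure and notation}\label{sec:data}

The setting is that of \cite{source}. In temporal order, the variables are
\[
L_0,\ Z,\quad C_1,R_1,D_1,Y_1,L_1,\quad\ldots,\quad C_{K+1},R_{K+1},D_{K+1},Y_{K+1}.
\]
Here $Z\in\{0,1\}$ is the treatment started at baseline. The indicators $C_k$, $R_k$, $D_k$ and $Y_k$ record loss to follow-up, adherence to that treatment, the competing event and the event of interest. The covariates $L_k=(L_{D,k},L_{Y,k})$ take countably many values, with a placeholder value when they are not recorded. The processes $C,D,Y$ are nondecreasing, with $C_0=D_0=Y_0=0$. If $D_k=1$ and $Y_{k-1}=0$, then $Y$ remains zero. An overline denotes a history and an underline a future. The events
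\[
\phi_0(z)=\{Z=z\},\qquad \phi_k(z)=\{Z=z,\ C_k=0,\ R_1=\dots=R_k=1\}
\]
decrease in $k$. They say that an individual is on protocol in arm $z$ through time $k$.

We list the variables that are never intervened on in a single sequence,
\[
X=(X_0,X_1,\ldots,X_{4K+2})=(L_0,\ D_1,Y_1,L_{D,1},L_{Y,1},\ \ldots,\ D_{K+1},Y_{K+1}).
\]
Thus $X_i$ is measured at time $t(i)=\lceil i/4\rceil$, and $\ol X_{4k}$ is the history through $L_k$. A history $\ol x_i$ is \emph{event-free} if all its $D$ and $Y$ entries are zero.

\section{Treatment components and the estimand}\label{sec:estimand}

The treatment has two binary components, $Z_Y$ and $Z_D$. For $e=(z_Y,z_D)$, let $X^e$ be the sequence that would arise if the components were set to $e$, loss to follow-up were prevented and adherence were enforced. Define $X^z$ in the same way for the undivided treatment. We suppress the superscript $\ol c=0,\ol r=1$ that these variables carry in \cite{source}. They obey the constraints of Section \ref{sec:data}, and $X_0^e=L_0$ because $L_0$ precedes treatment. As in \cite[Sec.~4]{source}, the components decompose the treatment, meaning that $X^{z,z}=X^z$. The sustained separable effects are contrasts of the risks $\PP(Y_{K+1}^{z_Y,z_D}=1)$.

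Let $G$ be the hypothetical four-arm trial that randomizes the two components and leaves the causal structure otherwise unchanged. Let $X(G)$ be its sequence, again with follow-up and adherence enforced, and put $G_e=\{(Z_Y(G),Z_D(G))=e\}$. By the design of this trial,\footnote{If $G$ is randomized within levels of $L_0$, replace $\PP(G_e)$ by $\PP(G_e\mid L_0=x_0)$ throughout.}
\begin{equation}\label{eq:G}
\PP(\ol X_i(G)=\ol x_i,\ G_e)=\PP(G_e)\,\PP(\ol X_i^e=\ol x_i),\qquad \PP(G_e)>0.
\end{equation}
The authors of \cite{source} work in the FFRCISTG counterfactual model of \cite{robins86}. We need nothing from that model beyond what is stated in this section.

\section{Identification of sustained separable effects}\label{sec:id}

\subsection{Assumptions and result}
The following are Assumptions 1--4 of \cite{source}. They are imposed for both values of $z$ and, unless stated otherwise, for $k=0,\ldots,K$.

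\begin{assumption}[Conditional exchangeability]\label{as:ex}
\begin{subequations}
\begin{gather}
X^z\indep Z\mid L_0,\label{eq:ex0}\\
(\underline Y^z_{k+1},\underline D^z_{k+1},\underline L^z_{k+1})\indep (C_{k+1},R_{k+1})\mid Y_k=D_k=0,\ \ol L_k,\ \phi_k(z).\label{eq:ex1}
\end{gather}
\end{subequations}
\end{assumption}

\begin{assumption}[Consistency]\label{as:con}
For $k\le K+1$, we have $(\ol Y^z_k,\ol D^z_k,\ol L^z_k)=(\ol Y_k,\ol D_k,\ol L_k)$ on $\phi_k(z)$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
\begin{subequations}
\begin{align}
&\PP(L_0=l_0)>0\ \Rightarrow\ \PP(L_0=l_0,\ Z=z)>0,\label{eq:pa}\\
&\PP(\ol L_k=\ol l_k,\ Y_k=D_{k+1}=0,\ \phi_{k+1}(0)\cup\phi_{k+1}(1))>0\label{eq:pb}\\*
&\qquad\Rightarrow\ \PP(\ol L_k=\ol l_k,\ Y_k=D_{k+1}=0,\ \phi_{k+1}(z))>0,\nonumber\\
&\PP(\ol L_k=\ol l_k,\ Y_k=D_k=0,\ \phi_k(z))>0\label{eq:pc}\\*
&\qquad\Rightarrow\ \PP(\ol L_k=\ol l_k,\ Y_k=D_k=0,\ \phi_{k+1}(z))>0.\nonumber
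\end{align}
\end{subequations}
\end{assumption}

\begin{assumption}[Dismissible component conditions]\label{as:dcc}
With every variable taken in the trial $G$,
\begin{align*}
Y_{k+1}&\indep Z_D\mid Z_Y,\ D_{k+1}=Y_k=0,\ \ol L_k,\\
D_{k+1}&\indep Z_Y\mid Z_D,\ D_k=Y_k=0,\ \ol L_k,\\
L_{Y,k}&\indep Z_D\mid Z_Y,\ D_k=Y_k=0,\ L_{D,k},\ \ol L_{k-1},\\
L_{D,k}&\indep Z_Y\mid Z_D,\ D_k=Y_k=0,\ \ol L_{k-1}.
\end{align*}
\end{assumption}

As usual, a conditional probability is \emph{defined} if its conditioning event has positive probability. A product is defined if all its factors are. It is also defined, and equal to zero, if one of its defined factors is zero. A sum is defined if all its terms are.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let Assumptions \ref{as:ex}, \ref{as:con} and \ref{as:dcc} hold, and let $z_Y,z_D\in\{0,1\}$. Then, whenever the right-hand side is defined,
\begin{align}
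&\PP(Y_{K+1}^{z_Y,z_D}=1)\label{eq:g}\\*
&=\sum_{j=0}^K\sum_{\ol l_j}\PP(L_0=l_0)\,
 \PP(Y_{j+1}=1\mid D_{j+1}=Y_j=0,\ \ol L_j=\ol l_j,\ \phi_{j+1}(z_Y))\nonumber\\*
&\quad\times\prod_{s=0}^j\PP(D_{s+1}=0\mid D_s=Y_s=0,\ \ol L_s=\ol l_s,\ \phi_{s+1}(z_D))\nonumber\\*
&\quad\times\prod_{s=1}^j\Big[\PP(Y_s=0\mid D_s=Y_{s-1}=0,\ \ol L_{s-1}=\ol l_{s-1},\ \phi_s(z_Y))\nonumber\\*
&\qquad\quad\times\PP(L_{D,s}=l_{D,s}\mid D_s=Y_s=0,\ \ol L_{s-1}=\ol l_{s-1},\ \phi_s(z_D))\nonumber\\*
&\qquad\quad\times\PP(L_{Y,s}=l_{Y,s}\mid D_s=Y_s=0,\ L_{D,s}=l_{D,s},\ \ol L_{s-1}=\ol l_{s-1},\ \phi_s(z_Y))\Big].\nonumber
\end{align}
\end{restatable}

The proof is given in Appendix \ref{app:main}.

\subsection{Relation to the original statement}\label{sec:reading}
Theorem \ref{thm:main} is \cite[Thm.~1]{source}, with three points made explicit.

First, the inner sum is printed there over $\ol l_K$. The $j$th term involves only $\ol l_j$, and each $\ol l_j$ must be counted once.

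Second, the last product starts there at $s=0$. Since $Y_0=0$, this amounts to writing
\begin{equation}\label{eq:base}
\PP(L_{Y,0}=l_{Y,0}\mid L_{D,0}=l_{D,0},\ Z=z_Y)\,\PP(L_{D,0}=l_{D,0}\mid Z=z_D)
\end{equation}
in place of $\PP(L_0=l_0)$. The two agree when $Z\indep L_0$, as in the randomized trial that motivates \cite{source}, and then \eqref{eq:g} is the printed formula. Assumption \ref{as:ex} also allows $Z$ to depend on $L_0$. Theorem \ref{thm:main} covers this case, whereas the version with \eqref{eq:base} can be false (Appendix \ref{app:exbase}).

Third, the statement and proof in \cite{source} take for granted that the formula is defined. This proviso cannot be dropped: without it, Assumptions \ref{as:ex}--\ref{as:dcc} can all hold while the risk is not identified (Appendix \ref{app:exnull}). The next result, which is not used in the proof of Theorem \ref{thm:main}, shows that the difficulty arises only when some history makes the competing event certain.

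\begin{restatable}{proposition}{propDefined}\label{prop:defined}
Let Assumption \ref{as:pos} hold. The right-hand side of \eqref{eq:g} is defined if $z_Y=z_D$. It is defined for all $z_Y,z_D$ if every defined probability $\PP(D_{k+1}=0\mid D_k=Y_k=0,\ \ol L_k=\ol l_k,\ \phi_{k+1}(z))$ is positive.
\end{restatable}

This is proved in Appendix \ref{app:defined}.

\section{A comparison of the two proofs}\label{sec:compare}

Both proofs connect the arm $(z_Y,z_D)$ to the data through an arm $(z,z)$, as the assumptions dictate. Both use exchangeability once for each interval. The sequence $X$ lets us treat four kinds of variable together, but that saving is only one of notation.

The substantive difference lies in what is computed. The proof in \cite{source} identifies conditional distributions of counterfactuals. Its Lemma~1, whose proof is referred to \cite{general}, moves these distributions between arms. Its Lemma~2 changes their conditioning events one interval at a time. At each interval it applies consistency, writes a conditional probability as a ratio, applies exchangeability and positivity to the numerator and the denominator, and reassembles the ratio. The first interval and the case $z_Y=z_D$ are treated separately.

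We take the conditioning in the other direction, and compute the probability of staying on protocol along a given counterfactual history. This is an explicit product $w$, which does not involve the last entry of the history. The dismissible component conditions give the homogeneous linear equation \eqref{eq:step} below, and multiplying it by $w$ turns it into an equation about the observed data.

In particular, we never divide by $w$ and never identify the law of $X^z$, as we would have to if we started from the ordinary g-formula. There is also no need to check that a history is possible in several counterfactual arms at once, because \eqref{eq:step} remains true when both sides vanish. This is why Assumption \ref{as:pos} is absent from the proof.

\section{Discussion}\label{sec:disc}

The proof separates the roles of the assumptions. Dismissibility makes each step of the process common to two arms. Exchangeability and consistency make that step visible among individuals who stay on protocol. Positivity concerns only whether such individuals exist.

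The argument does not use the fact that there are two components, or that they alternate along $X$. It applies unchanged to any finite number of components, provided that each $X_i$ with $i\ge1$ has a component such that, in $G$, given this component and an event-free past, $X_i$ is independent of the vector of the others.

\appendix

\section{Proofs of the results in Section \ref{sec:id}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\thmMain*

\begin{proof}
Put $(Z_i,z_i)=(Z_D,z_D)$ for odd $i$ and $(Z_i,z_i)=(Z_Y,z_Y)$ for even $i$. Each pair $(j,\ol l_j)$ specifies a history $\ol x_n$, with $n=4j+2$, that is event-free until its last entry $Y_{j+1}=1$. The corresponding term of \eqref{eq:g} is
\[
\PP(L_0=l_0)\,g_1\cdots g_n,\qquad
g_i=\PP\big(X_i=x_i\mid \ol X_{i-1}=\ol x_{i-1},\ \phi_{t(i)}(z_i)\big).
\]
The events $\{\ol X_n^{z_Y,z_D}=\ol x_n\}$ partition $\{Y_{K+1}^{z_Y,z_D}=1\}$. We fix one of them and show that its probability is the corresponding term.

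\emph{The equation.} Let $\kappa_i=\PP(X_i(G)=x_i\mid \ol X_{i-1}(G)=\ol x_{i-1},\ Z_i(G)=z_i)$, or $0$ if this is undefined. Assumption \ref{as:dcc} says that, given this conditioning event, $X_i(G)$ is independent of the other component. So
\[
\PP(\ol X_i(G)=\ol x_i,\ G_e)=\kappa_i\,\PP(\ol X_{i-1}(G)=\ol x_{i-1},\ G_e)
\]
for each arm $e$ in which $Z_i=z_i$. By \eqref{eq:G}, in each such arm,
\begin{equation}\label{eq:step}
\PP(\ol X_i^e=\ol x_i)=\kappa_i\,\PP(\ol X_{i-1}^e=\ol x_{i-1}).
\end{equation}
The arm $(z_Y,z_D)$ qualifies for every $i$, so $\PP(\ol X_n^{z_Y,z_D}=\ol x_n)=\PP(L_0=l_0)\,\kappa_1\cdots\kappa_n$. It remains to show that $\kappa_i=g_i$ whenever $g_i$ is defined. This also settles the terms with a defined factor equal to zero.

\emph{The multiplier.} Fix such an $i$, and write $z=z_i$, $t=t(i)$ and $\phi_k=\phi_k(z)$. For $0\le k<t$ let $B_k=\{\ol X_{4k}=\ol x_{4k}\}\cap\phi_k$, which is a conditioning event of \eqref{eq:ex1}. Since $4k\le i-1$, it contains the conditioning event of $g_i$, and so has positive probability.

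Let $m\in\{i-1,i\}$ and $E=\{\ol X^z_m=\ol x_m\}$. By consistency,
\[
E\cap\phi_k=B_k\cap\{X^z_r=x_r\text{ for }4k<r\le m\},
\]
and the last event concerns only counterfactuals after time $k$. Thus \eqref{eq:ex0} and \eqref{eq:ex1} give, respectively,
\[
\PP(E\cap\phi_0)=\PP(\phi_0\mid L_0=l_0)\,\PP(E),\qquad
\PP(E\cap\phi_{k+1})=\PP(\phi_{k+1}\mid B_k)\,\PP(E\cap\phi_k).
\]
Put $w=\PP(\phi_0\mid L_0=l_0)\prod_{k<t}\PP(\phi_{k+1}\mid B_k)$, which does not depend on $m$. Using consistency once more,
\[
w\,\PP(\ol X^z_m=\ol x_m)=\PP(E\cap\phi_t)=\PP(\ol X_m=\ol x_m,\ \phi_t),\qquad m\in\{i-1,i\}.
\]
Now take $e=(z,z)$ in \eqref{eq:step}, recall that $X^{z,z}=X^z$, and multiply by $w$:
\[
\PP(\ol X_i=\ol x_i,\ \phi_t)=\kappa_i\,\PP(\ol X_{i-1}=\ol x_{i-1},\ \phi_t).
\]
This says that $\kappa_i=g_i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:defined}}\label{app:defined}

\propDefined*

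\begin{proof}
Say that $\ol x_i$ is \emph{seen} in arm $z$ if $\PP(\ol X_i=\ol x_i,\ \phi_{t(i)}(z))>0$. Under the hypothesis on $D_{k+1}$, an event-free history $\ol x_i$ with $i\le 4K+1$ that is seen in one arm is seen in both. Indeed, it extends within that arm to a seen, event-free history ending in some $D_{k+1}=0$. If it does not already end in this way, complete the current covariates with values of positive probability, and then apply \eqref{eq:pc} and the hypothesis. By \eqref{eq:pb} the extension is seen in both arms, and hence so is $\ol x_i$.

Now take a term of \eqref{eq:g} in which no defined factor is zero, with the notation of Appendix \ref{app:main}. By \eqref{eq:pa}, $\ol x_0$ is seen in arm $z_1$. Suppose that $\ol x_{i-1}$ is seen in arm $z_i$. Then $g_i$ is defined, where we use \eqref{eq:pc} if $t(i)>t(i-1)$. Hence $g_i>0$, and $\ol x_i$ is seen in arm $z_i$. If $i<n$, it is also seen in arm $z_{i+1}$, either because $z_Y=z_D$ or by the first paragraph. So all of $g_1,\ldots,g_n$ are defined.
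\end{proof}

\section{The examples mentioned in Section \ref{sec:reading}}

In both examples everyone adheres and nobody is lost to follow-up. Both are structural equation models with independent errors, and hence FFRCISTG models. In $G$, the components are assigned by independent fair coins.

\subsection{The baseline factor}\label{app:exbase}
Let $K=0$, let $L_0=L_{D,0}$ be a fair coin, and let $\PP(Z=L_0\mid L_0)=3/4$. Under every treatment, let $D_1=0$ and $Y_1=L_0$. The counterfactuals are functions of $L_0$ alone, and both treatments occur at both values of $L_0$, so Assumptions \ref{as:ex}--\ref{as:dcc} hold. The risk is $1/2$ in every arm, in agreement with \eqref{eq:g}. With the factor \eqref{eq:base} and $z_Y=z_D=1$, the formula would give $\PP(L_0=1\mid Z=1)=3/4$.

\subsection{An undefined formula}\label{app:exnull}
Let $K=1$, let there be no covariates, and let $Z$ be a fair coin. For $\theta\in\{0,1\}$, put
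\[
D_1=0,\quad Y_1=1-Z_Y,\quad D_2=(1-Y_1)Z_D,\quad Y_2=Y_1+\theta(1-Y_1)(1-D_2).
\]
Assumption \ref{as:con} holds by construction, and Assumption \ref{as:ex} holds because the counterfactuals are constants. Each variable is a function of its past and its own component, which gives Assumption \ref{as:dcc}. Conditions \eqref{eq:pa} and \eqref{eq:pc} are immediate, as is \eqref{eq:pb} for $k=0$. In the observed data, $Y_1=1$ when $Z=0$ and $D_2=1$ when $Z=1$. The event $\{Y_1=D_2=0\}$ is therefore null, so \eqref{eq:pb} is vacuous for $k=1$, and the observed law does not depend on $\theta$. Yet $\PP(Y_2^{z_Y=1,z_D=0}=1)=\theta$, so no functional of the observed law identifies this risk.

\end{document}
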